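Claude

*Autonomous unpublished manuscript*

MSC 62C20, 62L05, 62G35, 60G40

# THE ASYMPTOTIC PRICE OF AN UNKNOWN VARIANCE IN A ONE-ARMED BANDIT PROBLEM WITH NON-GAUSSIAN DATA INSIDE BATCHES

In the Gaussian one-armed bandit problem, an unknown variance costs nothing in the limit. We determine how far this extends to batch processing of $N$ independent, identically distributed, non-Gaussian incomes. The mean is bounded, the variance $D$ lies in a known interval with ratio of endpoints $\kappa$, and the kurtosis is at most $\gamma N$, where $0<\gamma\le\infty$. We find the minimax value of the regret divided by $(DN)^{1/2}$ up to an additive $o(1)$, when first $N\to\infty$ with fixed batch size and then $\min(\gamma,1/\kappa)\to0$. Without a restriction on the kurtosis, the value is $\kappa^{1/4}/(2\sqrt e)+o(1)$. If $\kappa\to\infty$ and $\gamma\kappa\ln^2\kappa\to\lambda$, it tends to $\max(r,\sqrt\lambda/2)$, where $r\approx0.37$ is the Gaussian constant. The lower bound covers strategies that see all data inside the batches, and the upper bound uses only batch totals.

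*Keywords: one-armed bandit; batch processing; unknown variance; minimax approach; lower bound; kurtosis.*

## Introduction

The starting point of this article is the limiting description of the Gaussian one-armed bandit obtained by Kolnogorov [1, 2]. Let us recall its conclusion. Whether the variance is estimated inside batches [1] or from batch totals [2], it enters the limiting equation as a constant. It can therefore be learned at a short initial stage and treated as known afterwards. The Gaussian model is motivated there by the summation of incomes in batches, so the individual incomes need not be Gaussian. We ask for which classes of such incomes the conclusion holds uniformly, and how much is lost outside them.

Formally, $N=KM$ data items are processed in $K$ batches of size $M$. One of two actions is applied to each batch. Incomes of the first action have a known distribution with zero mean. Successive incomes $\xi_1,\xi_2,\dots$ of the second action are independent and have an unknown distribution $P$ with mean $m$ and variance $D$. A strategy $\sigma$ chooses actions, possibly at random, from the history.

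Let $\tau$ be the fraction of items processed by the second action. The event $\{N\tau=j\}$ is determined by $\xi_1,\dots,\xi_j$ and the randomization, in which we include the incomes of the first action. By Wald's identity, the regret is $L_N(\sigma,P)=N(m^+-m\mathbf E\tau)$, where $m^+=\max(m,0)$. Its invariant form is
$$
\ell(\sigma,P)=\frac{L_N(\sigma,P)}{(DN)^{1/2}}=\alpha^+-\alpha\mathbf E\tau,\qquad \alpha=m(N/D)^{1/2}.
$$
The set of admissible distributions is
$$
\mathcal P_N=\{P:\ |m|\le C,\ \ \underline D\le D\le\overline D,\ \ \mathbf E(\xi_1-m)^4\le\gamma ND^2\},
$$
where $C>0$, $0<\underline D\le\overline D<\infty$ and $0<\gamma\le\infty$. The first two restrictions are those of [1]. The third is absent if $\gamma=\infty$. Put $\kappa=\overline D/\underline D$ and define the normalized minimax risk
$$
R_N=\inf_\sigma\sup_{P\in\mathcal P_N}\ell(\sigma,P). \tag{1}
$$
We write $R_N^{\rm in}$ if strategies see individual incomes and $R_N^{\rm tot}$ if they see only batch totals. Clearly, $R_N^{\rm in}\le R_N^{\rm tot}$.

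The Gaussian benchmark is
$$
r=\sup_{c>0}\ \inf_\tau\ \sup_{|\alpha|\le c}\ (\alpha^+-\alpha\mathbf E_\alpha\tau), \tag{2}
$$
where $\tau\le1$ ranges over randomized stopping times of a Wiener process with drift $\alpha$. Numerically, $r\approx0.37$ [3]. Our theorems use only $0<r\le1$. The upper estimate follows by stopping at the level $-1$. Positivity follows from the Cauchy–Schwarz bound $\mathbf E_1\tau\le(e^4\mathbf E_{-1}\tau)^{1/2}$.

Adusumilli [4] extended the Gaussian limiting description to local perturbations of a fixed non-Gaussian distribution. For larger classes, rare large incomes are a known obstacle. Hadiji and Stoltz [5] used them to obtain a trade-off between regret rates when the range of incomes is unknown. Genalti and Metelli [6] obtained such a trade-off, up to constant factors, for an unknown moment bound. For mean estimation, classes with the variance in an interval or with bounded kurtosis were studied in [7]. Lattimore [8] gave a scale-free bandit strategy with logarithmic regret under bounded kurtosis. These works do not determine the value of (1), or the point at which it leaves $r$.

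We prove that, when first $K\to\infty$ with all other parameters fixed and then $\min(\gamma,1/\kappa)\to0$, both risks equal
$$
\max\{r,F(\kappa,\gamma)\}+o(1),
$$
where $F$ is the root of the scalar equation (4) below. The lower bound uses the rare-income idea of [5, 6], with the optimal size and frequency of these incomes. The main step is a strategy showing that, in the limit, no other admissible distributions are harder than these and the Gaussian ones.

One consequence concerns the range $1/(\kappa\ln^2\kappa)\ll\gamma\ll1$. Here the variance can indeed be estimated accurately from any fixed fraction $t_0$ of the data, because the relative mean square error of the sample variance is at most $\gamma/t_0+o(1)$. Cumulative incomes over such fractions are also asymptotically Gaussian. Nevertheless, the risk exceeds the Gaussian one by an unbounded factor. This does not contradict [1], where incomes are exactly Gaussian, but it bounds the possible extensions of that result.

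Section 1 contains the lower bound. In section 2 the strategy is constructed and its errors are estimated. In section 3 the two bounds are combined.

## 1. Lower Bound. Rare Large Incomes

For $\alpha>0$ and $b>0$, put
$$
u=u(\alpha)=\max(2\alpha,\gamma^{-1/2}),\qquad
\Lambda(\alpha)=\frac{u^2}{u-\alpha},\qquad
H(b)=\sup_{\alpha>0}\alpha e^{-b\Lambda(\alpha)}. \tag{3}
$$
Define $F=F(\kappa,\gamma)>0$ by the equation
$$
F=H(F/\sqrt\kappa). \tag{4}
$$

**Lemma 1.** *Equation* (4) *has a unique root, and the following statements hold.*

(a) *$F\le\kappa^{1/4}/(2\sqrt e)$, with equality if $\gamma\ge1/(e\sqrt\kappa)$.*

(b) *$F\to0$ if $\gamma\to0$ and $\kappa$ is bounded.*

(c) *$F\to\sqrt\lambda/2$ if $\kappa\to\infty$ and $\gamma\kappa\ln^2\kappa\to\lambda\in[0,\infty]$.*

(d) *If $\gamma<\infty$, then $e^{-b\Lambda(\alpha)}\le(2\sqrt\gamma\,H(b))^{1/2}$ for all $\alpha,b>0$.*

*Proof.* We have $\Lambda\ge4\alpha$ and $\Lambda\ge u+\alpha\ge\gamma^{-1/2}+\alpha$. Hence
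$$
H(b)\le\frac1{4eb},\qquad H(b)\le\frac{e^{-b/\sqrt\gamma}}{eb}. \tag{5}
$$
The choice $\alpha=1/(4b)$ gives equality in the first bound when $b\le\sqrt\gamma/2$. The function $H$ is finite, convex and nonincreasing, and $H(0+)=\infty$. So the root exists and is unique, and $F<f$ is equivalent to $H(f/\sqrt\kappa)<f$. Statements (a) and (b) now follow from (5).

Since $F$ is nondecreasing in $\gamma$, it suffices to prove (c) for $0<\lambda<\infty$. Fix $f>0$ and $0<\epsilon<1/2$. The choice $\alpha=\epsilon\gamma^{-1/2}$ in (3) and the second bound in (5) give
$$
\kappa^{\frac12-\frac{f}{(1-\epsilon)\sqrt\lambda}+o(1)}\le H(f/\sqrt\kappa)\le\kappa^{\frac12-\frac f{\sqrt\lambda}+o(1)}.
$$
Thus $H(f/\sqrt\kappa)$ tends to infinity if $f<\sqrt\lambda/2$ and to zero if $f>\sqrt\lambda/2$.

Finally, the choice $\alpha=\gamma^{-1/2}/2$ gives $2\sqrt\gamma H(b)\ge e^{-2b/\sqrt\gamma}$. Together with $\Lambda\ge\gamma^{-1/2}$, this proves (d). □

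The next theorem shows that a small regret on Gaussian data of small variance forces a large regret elsewhere. Its strategies may see all individual incomes.

**Theorem 1.** *Let $b>0$. Suppose that, for every $a>0$, the strategies $\sigma_N$ have regret at most $(b+o(1))(\overline DN)^{1/2}$ on the Gaussian distribution with mean $-a(\overline D/N)^{1/2}$ and variance $\underline D$. Then*
$$
\liminf_{N\to\infty}\ \sup_{P\in\mathcal P_N}\ell(\sigma_N,P)\ \ge\ H(b)-b-\frac1{e\kappa b}. \tag{6}
$$
*The same statement holds along any subsequence of $N$.*

*Proof.* By scaling, let $\overline D=1$. Fix $\alpha>0$ and put
$$
u=u(\alpha),\qquad a=u-\alpha,\qquad v=(1-1/\kappa)^{1/2},\qquad p=u^2/N.
$$
Note that $a\ge\alpha$. Let $P_-$ be Gaussian with mean $-aN^{-1/2}$ and variance $1/\kappa$. Let $P_+$ be obtained from it by adding, independently with probability $p$, the amount $vN^{1/2}/u$.

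The variance of $P_+$ is $1/\kappa+v^2(1-p)$. It belongs to $[1/\kappa,1]$ and tends to $1$. The fourth central moment is $N(v^4/u^2+o(1))$, and $v^4/u^2<\gamma$. Therefore $P_+\in\mathcal P_N$ for large $N$. Its normalized mean tends to $\alpha_*=vu-a$, and
$$
\alpha-u/\kappa\le\alpha_*\le\alpha\le a.
$$

Since $P_+\ge(1-p)P_-$ as measures, we have $\mathbf P_+(N\tau=j)\ge(1-p)^j\,\mathbf P_-(N\tau=j)$. The function $g(t)=(1-t)(1-p)^{Nt}$ is convex and decreasing on $[0,1]$. Hence
$$
\mathbf E_+(1-\tau)\ge\mathbf E_-g(\tau)\ge g(\mathbf E_-\tau).
$$
By assumption, $\mathbf E_-\tau\le b/a+o(1)$. If $\alpha_*>b$, it follows that
$$
\liminf\ell(\sigma_N,P_+)\ge\alpha_*\Big(1-\frac ba\Big)e^{-bu^2/a}\ge(\alpha_*-b)e^{-b\Lambda(\alpha)}.
$$
If $\alpha_*\le b$, the last expression is a lower bound because regrets are nonnegative. Since $ue^{-b\Lambda}\le ue^{-bu}\le1/(eb)$, this expression is at least $\alpha e^{-b\Lambda(\alpha)}-b-1/(e\kappa b)$. Taking the supremum over $\alpha$ gives (6). □

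**Remark 1.** Suppose that a strategy has $\ell\le r+o(1)$ on Gaussian data of variance $\underline D$. Theorem 1 applies to it with $b=r/\sqrt\kappa$. If $\gamma\ge4r^2/\kappa$, its worst normalized regret on $\mathcal P_N$ is asymptotically at least $\sqrt\kappa/(4er)-O(\kappa^{-1/2})$. This holds however the strategy estimates the variance.

## 2. Strategy with a Protected Initial Stage

We need a maximal inequality with the same exponent $\Lambda$ as in the example above. Its main term comes from a product supermartingale built from moment restrictions, a device used for bandits in [9]. The remainder is estimated by a self-normalized exponential supermartingale of the kind considered in [10]. We repeatedly use Ville's inequality: a nonnegative supermartingale starting from $1$ reaches a level $z>0$ with probability at most $1/z$. Throughout, $t=k/K$.

**Lemma 2.** *There is an absolute constant $n_0$ with the following property. Let $y_1,\dots,y_K$ be independent and identically distributed, with*
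$$
\mathbf Ey_1=\alpha/K>0,\qquad \mathbf Ey_1^2=1/K,\qquad \mathbf Ey_1^4\le\gamma/K.
$$
*Put $x_k=\sum_{j\le k}y_j$ and $q_k=\sum_{j\le k}y_j^2$. If $u(\alpha)\ge n\ge n_0$ and $b>0$, then*
$$
\mathbf P\big(x_k\le-b-t^{-1/4}q_k^{1/2}\text{ for some }1\le k\le K/n\big)\le e^{-b\Lambda(\alpha)}+2\max(\alpha,n)^{-3/2}. \tag{7}
$$

*Proof.* Call an index $k$ as in (7) a crossing.

*Crossings with $uq_k^{1/2}\le1/3$.* Put $w=u/(2(u-\alpha))\in(1/2,1]$ and
$$
f(z)=w(1-z)^2+(1-w)(1-z^2)^2.
$$
If $u=2\alpha$, then $w=1$ and the second term is absent. Otherwise $\gamma=u^{-2}$. In both cases,
$$
K(\mathbf Ef(uy_1)-1)\le w(u^2-2u\alpha)-(1-w)u^2=0.
$$
Thus $\prod_{j\le k}f(uy_j)$ is a nonnegative supermartingale. For $|z|\le1/3$, concavity of the logarithm and the bound $\ln(1-z)\ge-z-z^2$ give $\ln f(z)\ge-2wz-3z^2$. Note that $2wu=\Lambda\ge u$. At a crossing of the present type all $|uy_j|$, $j\le k$, are at most $1/3$, so
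$$
\sum_{j\le k}\ln f(uy_j)\ge-\Lambda x_k-3u^2q_k\ge\Lambda(b+q_k^{1/2})-uq_k^{1/2}\ge b\Lambda.
$$
The probability that such a crossing exists is therefore at most $e^{-b\Lambda}$.

*Crossings with $uq_k^{1/2}>1/3$.* Put $A=\max(\alpha,n)$, so that $A\le u$. We exclude three events.

1. The event $q_K>A^{3/2}$. By Markov's inequality, its probability is at most $A^{-3/2}$.

2. The event that, for some $k$ and some integer $i$,
$$
q_k+t\le e^i,\qquad \alpha t-x_k\ge d_i:=\{2e^i(2\ln A+|i|)\}^{1/2}.
$$
For all real $z$ we have $e^{z-z^2/2}\le1+z+z^2/2$. Hence $\exp\{\mu(\alpha t-x_k)-\mu^2(q_k+t)/2\}$ is a supermartingale for each $\mu>0$. Taking $\mu=d_ie^{-i}$ and summing over $i$, we bound the probability by $\sum_iA^{-2}e^{-|i|}\le3A^{-2}$.

3. If $u>2\alpha$, the event that $q_k<t/4$ for some $t\ge u^{-3/2}$. Here $\gamma=u^{-2}$, so $\mathbf Ee^{-u^2y_1^2}\le1-u^2/(2K)$ and $\exp\{u^2(t/2-q_k)\}$ is a supermartingale. The probability is at most $e^{-\sqrt u/4}\le e^{-\sqrt A/4}$.

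For large $n_0$ these probabilities sum to at most $2A^{-3/2}$. Suppose that none of the three events occurs and that $k$ is a crossing with $uq_k^{1/2}>1/3$. Put
$$
T=\frac{\alpha t+t^{-1/4}q_k^{1/2}}{(q_k+t)^{1/2}}\le\frac{\alpha t-x_k}{(q_k+t)^{1/2}}.
$$
We have $t\le q_k+t\le2A^{3/2}$. Taking $i=\lceil\ln(q_k+t)\rceil$ in the second event gives
$$
T^2\le c_0\ln(A/t) \tag{8}
$$
with an absolute constant $c_0$. We bound $T$ from below, using $a_1+a_2\ge a_1^\theta a_2^{1-\theta}$ for $a_1,a_2>0$ and $0\le\theta\le1$.

If $q_k\ge t/4$, then $\sqrt5\,T\ge\alpha tA^{-3/4}+t^{-1/4}$. For $A=\alpha$, the choice $\theta=1/6$ bounds this below by $(A/t)^{1/24}$. For $A=n\le1/t$, the second term alone is at least $(A/t)^{1/8}$.

If $q_k<t/4$, then $4T\ge2\alpha t^{1/2}+t^{-3/4}/u$. For $u=2\alpha$, the choice $\theta=7/13$ bounds this below by $(u/t)^{1/13}$. For $u>2\alpha$, we have $t<u^{-3/2}$, so the second term is at least $t^{-1/12}\ge(A/t)^{1/24}$.

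In all cases $4T\ge(A/t)^{1/24}$. Since $A/t\ge n_0$, this contradicts (8) if $n_0$ is large. □

After the initial stage we use a discrete version of a nearly minimax Gaussian rule. For an integer $n\ge2$, put $c_n=2n^{3/4}$.

**Lemma 3.** *Let $\zeta_1,\dots,\zeta_n$ be independent Gaussian variables with mean $\alpha/n$ and variance $1/n$. There are continuous functions $\phi_i=\phi_i(\zeta_1,\dots,\zeta_i)$, not depending on $\alpha$, such that $1\ge\phi_1\ge\dots\ge\phi_{n-1}\ge0$ and*
$$
\alpha^+-\frac\alpha n\Big(1+\sum_{i=1}^{n-1}\mathbf E_\alpha\phi_i\Big)\le r+3n^{-1/4}\qquad\text{for }|\alpha|\le c_n.
$$

*Proof.* By (2), some stopping time $\tau$ has regret at most $r+n^{-1/4}/2$ for $|\alpha|\le c_n$. Replace it by $n^{-1}(1+\sum_{i=1}^{n-1}\mathbf 1\{\tau>i/n\})$. This changes the regret by at most $c_n/n=2n^{-1/4}$.

Let $\zeta_i$ be the increments of the observed process on the grid $i/n$, and put $\phi_i=\mathbf P(\tau>i/n\mid\zeta_1,\dots,\zeta_n)$. These functions decrease in $i$. The Brownian bridges between grid points are independent of the increments, and their law does not involve $\alpha$. So $\phi_i$ depends neither on $\alpha$ nor on $\zeta_j$, $j>i$.

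Approximate the $\phi_i$ in $L^2(\mathbf P_0)$ by continuous functions with values in $[0,1]$, and take successive minima to restore monotonicity. The likelihood ratios are bounded in $L^2(\mathbf P_0)$ for $|\alpha|\le c_n$. Hence the additional regret can be made less than $n^{-1/4}/2$ uniformly. □

Let us define the strategy. Increase $n_0$, if necessary, so that $c_ne^{-\sqrt n/2}<n^{-1/4}$ for all $n\ge n_0$, and fix an integer $n\ge n_0$. Let $Y_1,Y_2,\dots$ be the batch totals of the second action, and put
$$
X_k=\sum_{j\le k}Y_j,\qquad Q_k=\sum_{j\le k}Y_j^2,\qquad Z_k=(K/k)^{1/4}Q_k^{1/2},\qquad k_i=\lfloor iK/n\rfloor.
$$
Control starts with the second action. To stop means to use the first action for all remaining batches.

1. Stop after the first batch $k\le k_1$, if there is one, for which $X_k\le-F(\underline DN)^{1/2}-Z_k$.
2. If control has not stopped, examine $X_{k_1}$. If $X_{k_1}\le-Z_{k_1}$, stop. Otherwise, if $X_{k_1}\ge Z_{k_1}$, use the second action to the end.
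3. In the remaining case, put $\hat\zeta_i=(X_{k_i}-X_{k_{i-1}})/(nQ_{k_1})^{1/2}$ and draw $U$ uniformly from $[0,1]$. Stop after batch $k_i$ for the first $i\le n-1$, if there is one, with $\phi_i(\hat\zeta_1,\dots,\hat\zeta_i)<U$.

Step 3 substitutes an initial estimate of the variance into a Gaussian rule, as proposed in [1–3]. Step 1 contains a constant threshold, as in Vogel's rule [11]. It prevents an early stop until a prescribed loss has been incurred, however small the observed variance is.

For the analysis, put $y_j=Y_j/(DN)^{1/2}$ and define $x_k,q_k$ as in Lemma 2. The centered variables $z_j=y_j-\alpha/K$ satisfy
$$
\mathbf Ez_j^2=\frac1K,\qquad \mathbf Ez_j^4\le\frac\gamma K+\frac3{K^2},\qquad\text{and}\qquad \frac{\alpha^2}K\le\frac{C^2M}{\underline D}. \tag{9}
$$
The normalized constant threshold is $b=F(\underline D/D)^{1/2}$. By (4),
$$
F/\sqrt\kappa\le b\le F,\qquad H(b)\le F. \tag{10}
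$$

All steps can be evaluated on the full sequence $Y_1,\dots,Y_K$. Let $\mathcal E$ be the event of a stop at step 1. Let $\nu$ be the batch of this stop, with $\nu=k_1$ outside $\mathcal E$. Let $\ell'$ be the normalized regret when step 1 is omitted. Let $\pi$ be the probability that the test of step 2 fails to give the correct verdict, which is to stop if $\alpha<0$ and to continue to the end if $\alpha>0$. Then the regret $\ell$ of the strategy satisfies
$$
\begin{aligned}
&\ell\le\alpha\mathbf P(\mathcal E)+\ell',\qquad \ell'\le\alpha\pi,&&\text{if }\alpha>0,\\
&\ell\le\ell',\qquad \ell\le|\alpha|\mathbf E\nu/K+|\alpha|\pi,&&\text{if }\alpha<0.
\end{aligned} \tag{11}
$$
For $\alpha=0$ the regret is zero.

**Lemma 4.** *Let $K\to\infty$ with all other parameters fixed. Uniformly over $P\in\mathcal P_N$ with $\alpha\ne0$:*

(a) *$|\alpha|\mathbf E\nu/K\le F+4n^{-1/4}+o(1)$ if $\alpha<0$;*

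(b) *$\pi\le64n^{3/2}/\alpha^2$ for all large $K$;*

(c) *$\alpha\mathbf P(\mathcal E)\le\alpha e^{-b\Lambda(\alpha)}+2n^{-1/2}+o(1)$ if $\alpha>0$ and $u(\alpha)\ge2n$.*

*Proof.* Put
$$
\Xi=\max_{k\le k_1}\Big|\sum_{j\le k}z_j\Big|+\Big(\sum_{j\le k_1}(j/K)^{-1/2}z_j^2\Big)^{1/2}.
$$
By Doob's inequality, $(\mathbf E\Xi^2)^{1/2}\le2n^{-1/2}+\sqrt2\,n^{-1/4}\le4n^{-1/4}$. The triangle inequality gives $q_k^{1/2}\le(\sum_{j\le k}z_j^2)^{1/2}+|\alpha|tk^{-1/2}$. For $K^{2/5}\le k\le k_1$ we have $t^{-1/4}k^{-1/2}\le K^{-1/20}$, and hence
$$
\operatorname{sgn}(\alpha)\,x_k-t^{-1/4}q_k^{1/2}\ge|\alpha|t(1-K^{-1/20})-\Xi. \tag{12}
$$

(a) Take $k=\nu-1$. If $k<K^{2/5}$, then $|\alpha|\nu/K=O(K^{-1/10})$ by (9). Otherwise the left-hand side of (12) is less than $b$, because control did not stop at $k$. In both cases
$$
|\alpha|\nu/K\le(b+\Xi)/(1-K^{-1/20})+O(K^{-1/10}).
$$
It remains to take expectations and use (10).

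(b) For large $K$, inequality (12) at $k=k_1$ shows that the verdict is correct whenever $\Xi<|\alpha|/(2n)$. Now apply Chebyshev's inequality.

(c) Put $\rho=1+\alpha^2/K$, which is bounded by (9). We apply Lemma 2 to $y_j/\sqrt\rho$, with parameters $\alpha/\sqrt\rho$ and $b/\sqrt\rho$. It suffices to consider sequences of distributions along which $\alpha$ either tends to infinity or stays bounded.

In the first case, use the lemma with $\gamma=\infty$. Since $b\ge F/\sqrt\kappa$,
$$
\alpha\mathbf P(\mathcal E)\le\alpha e^{-4\alpha b/\rho}+2\rho^{3/4}\alpha^{-1/2}\to0.
$$
In the second case, $\rho\to1$ and, by (9) and Minkowski's inequality, $K\mathbf Ey_1^4\le\gamma+o(1)$. So the lemma applies with $\gamma+o(1)$ in place of $\gamma$, and its condition $u\ge n$ holds for large $K$. The claim follows from the continuity of $\Lambda$ in $\alpha$ and $\gamma$ and the inequality $\alpha\max(\alpha,n)^{-3/2}\le n^{-1/2}$. □

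**Lemma 5.** *Put $\alpha_n=64n^2$. There is $\gamma_0(n)>0$ such that, for $\gamma\le\gamma_0(n)$, $K\ge1/\gamma_0(n)$ and all $P\in\mathcal P_N$,*
$$
\ell'\le r+4n^{-1/4}\ \ \text{if }|\alpha|\le c_n,\qquad |\alpha|\pi\le n^{-1/4}\ \ \text{if }c_n\le|\alpha|\le\alpha_n.
$$

*Proof.* Otherwise one of these inequalities fails along a sequence on which $\gamma\to0$, $K\to\infty$ and $\alpha$ converges. Denote its limit again by $\alpha$. By (9) and Lyapunov's central limit theorem, the increments $x_{k_i}-x_{k_{i-1}}$ converge jointly in distribution to the variables $\zeta_i$ of Lemma 3. By Chebyshev's inequality, $q_{k_1}\to1/n$ in probability. Thus $\hat\zeta_i$ converge to $\zeta_i$, and the normalized thresholds of step 2 converge to $\pm n^{-1/4}$. The functions $\phi_i$ are bounded and continuous, and $\zeta_1$ has no atoms. Therefore $\ell'$ and $\pi$ converge to their values for these Gaussian variables.

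In the Gaussian case, a correct verdict does not increase the regret of the rule of Lemma 3. The opposite verdict has probability at most $e^{-\sqrt n/2}$. For $|\alpha|\le c_n$, the limit of $\ell'$ is thus at most $r+3n^{-1/4}+c_ne^{-\sqrt n/2}$.

For $|\alpha|\ge c_n$ we have $n^{-1/4}\le|\alpha|/(2n)$. So the limit of $|\alpha|\pi$ is at most $|\alpha|e^{-\alpha^2/(8n)}\le c_ne^{-\sqrt n/2}$.

Both limits are strictly below the asserted bounds, which is a contradiction. □

## 3. Limiting Description of the Minimax Risk

**Theorem 2.** *For every $\eta>0$ there is $\delta>0$, depending only on $\eta$, with the following property. Let $M\ge1$, $C$, $\underline D$, $\overline D$ and $\gamma$ be fixed, with $\min(\gamma,1/\kappa)\le\delta$. Then both $R_N=R_N^{\rm in}$ and $R_N=R_N^{\rm tot}$ satisfy*
$$
\limsup_{K\to\infty}\big|R_N-\max\{r,F(\kappa,\gamma)\}\big|\le\eta. \tag{13}
$$

*Proof. Lower bound.* For fixed $c$ and large $N$, the class $\mathcal P_N$ contains all Gaussian distributions with variance $\overline D$ and $|\alpha|\le c$. Realize their normalized incomes as increments of a Wiener process with drift $\alpha$. Then the fraction $\tau$ chosen by any strategy is a randomized stopping time. By (2), $\liminf R_N^{\rm in}\ge r$.

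It remains to consider $F>r$. If $\liminf R_N^{\rm in}<F$, choose a subsequence and strategies attaining this lower limit. They satisfy the assumption of Theorem 1 with $b=F/\sqrt\kappa$. By (4) and Lemma 1(a), in either case
$$
\liminf R_N^{\rm in}\ge F-\frac F{\sqrt\kappa}-\frac1{eF\sqrt\kappa}\ge F-\kappa^{-1/4}-\frac{\kappa^{-1/2}}{er}.
$$
By Lemma 1(b), the conditions $F>r$ and $\min(\gamma,1/\kappa)\le\delta$ force $\kappa\to\infty$ as $\delta\to0$. So the error is at most $\eta$ for small $\delta$.

*Upper bound.* Choose $n\ge n_0$ with $7n^{-1/4}\le\eta$ and use the strategy of section 2, which sees only totals. If $|\alpha|\ge\alpha_n$, Lemma 4(b) gives $|\alpha|\pi\le n^{-1/2}$. From (10), (11) and Lemma 4(a), (c), we obtain
$$
\ell\le F+5n^{-1/4}+o(1)\qquad\text{for }|\alpha|\ge\alpha_n.
$$
For $|\alpha|<\alpha_n$ we always have $\ell\le\alpha_n$. This completes the proof if $F\ge\alpha_n$.

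Let $F<\alpha_n$. By Lemma 1(a), this condition and $\min(\gamma,1/\kappa)\le\delta$ force $\gamma\to0$ as $\delta\to0$. Take $\delta$ so small that
$$
\gamma\le\gamma_0(n),\qquad \gamma^{-1/2}\ge2n,\qquad \alpha_n(2\alpha_n\sqrt\gamma)^{1/2}\le n^{-1/4}.
$$
We apply (11) and Lemma 5 in the three remaining ranges.

- If $0<\alpha<\alpha_n$, then Lemma 4(c), Lemma 1(d) and (10) give $\alpha\mathbf P(\mathcal E)\le3n^{-1/4}+o(1)$. Also $\ell'\le r+4n^{-1/4}$, where for $\alpha>c_n$ we use $\ell'\le\alpha\pi$. Hence $\ell\le r+7n^{-1/4}+o(1)$.
- If $-c_n\le\alpha<0$, then $\ell\le\ell'\le r+4n^{-1/4}$.
- If $-\alpha_n<\alpha<-c_n$, then Lemma 4(a) gives $\ell\le F+5n^{-1/4}+o(1)$.

All remainders are uniform over $\mathcal P_N$. Therefore $\limsup R_N^{\rm tot}\le\max(r,F)+\eta$. □

Theorem 2 and Lemma 1 give the following explicit values.

**Corollary.** *Let $R$ be any limit point of $R_N^{\rm in}$ or $R_N^{\rm tot}$ as $K\to\infty$ with the other parameters fixed.*

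(a) *If $\kappa\to\infty$ and $\gamma\ge1/(e\sqrt\kappa)$, in particular if the kurtosis is unrestricted, then*
$$
R=\frac1{2\sqrt e}\big(\overline D/\underline D\big)^{1/4}+o(1).
$$

(b) *If $\kappa\to\infty$ and $\gamma\kappa\ln^2\kappa\to\lambda\in[0,\infty]$, then $R\to\max(r,\sqrt\lambda/2)$. In this regime the Gaussian value is retained if and only if $\lambda\le4r^2$.*

(c) *If $\kappa$ is bounded and $\gamma\to0$, then $R\to r$.*

**Remark 2.** We do not determine the limit of $R_N$ for fixed $\kappa$ and $\gamma$. The following example indicates that it is not always $\max(r,F)$.

Let $\gamma>1/2$. Consider two distributions of variance $\overline D$ which equal zero with probability $1-2/N$ and otherwise take a single negative or a single positive value. They are admissible for large $N$, and $\alpha\to\mp\sqrt2$. Condition on the randomization, and let $t$ be the fraction of items given to the second action when all its incomes are zero. Up to $o(1)$, the two regrets are at least $(1-e^{-2t})/\sqrt2$ and $\sqrt2(1-t)e^{-2t}$. Their average with weights $11/16$ and $5/16$ is minimal at $t=2/5$, where it exceeds $0.386$.

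Hence $\liminf R_N>0.386$ even for $\kappa=1$. This is larger than both $F=1/(2\sqrt e)$ and the numerical value of $r$ from [3].

## Conclusion

We have found the normalized minimax risk for non-Gaussian data with unknown variance, when first the number of batches grows and then $\min(\gamma,1/\kappa)\to0$. In this limit, looking inside the batches gives no advantage over batch totals, in agreement with [1]. The Gaussian value of the risk, however, has a sharp range of validity. For a wide interval of variances it is retained up to a kurtosis bound asymptotic to $4r^2N/(\kappa\ln^2\kappa)$. Beyond this point the risk grows. It saturates at $\kappa^{1/4}/(2\sqrt e)$ once the kurtosis bound reaches $N/(e\sqrt\kappa)$.
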